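# The Long-Horizon Trade-off between Optimality and Robustness in LQG Control under Distributed Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under distributed uncertainty, the relative entropy between the actual and the nominal noise is limited at each step by a budget that depends on time, state and input. We ask how well a controller with a prescribed worst-case guarantee can perform on the linear Gaussian models inside the ambiguity set. We consider state feedback, a time-invariant robustly stabilizable plant, positive definite weights and a bounded time profile of the budget. In this setting we determine the answer over all nonlinear history-dependent policies, up to terms sublinear in the horizon. One adaptive policy is best for all these models at once. It is a supervised LQG controller that penalizes the budget left unspent by the identified model, with a weight that never increases in time. When the budget depends on the state, the unavoidable loss relative to LQG can be an arbitrarily large factor.

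*Key words:* Optimal control; Robustness; Adaptive control; Relative entropy; Dynamic programming.

## 1 Introduction

The Linear Quadratic Gaussian (LQG) controller is optimal for one model and may be poor for models nearby [4]. Distributionally robust control replaces the model by an ambiguity set of noise laws and minimizes the largest expected cost. Petersen, James and Dupuis [13] bound the relative entropy of the entire noise trajectory and obtain a risk-sensitive controller [9]. Falconi, Ferrante and Zorzi [5] impose a separate bound at each step and let it grow with the state and the input. Their D²-LQG controller is linear, with a time-varying risk parameter. Later work proves that linear output feedback is minimax for independent noises with radii fixed in advance [6,14], and gives an approximation scheme for state-dependent radii [6].

Robustness has a price when the worst case does not occur. Mixed $H_2/H_\infty$ design [1] balances the two objectives within the class of linear controllers. Lee et al. [10] and Martin and Belgioioso [12] bound the loss of particular robust linear designs. These results do not say how much of the loss an arbitrary policy must incur. Two experiments in [5] raise this issue.

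1. On the unperturbed pendulum model, the D²-LQG controller costs about 384, against 41 for LQG. Is a loss of this kind forced by the guarantee, or only by the choice of controller?
2. When the cost is plotted against a parameter error $\Delta$, different controllers are best for different $\Delta$. Among the controllers with a given guarantee, is there one whose curve lies below all the others?

This paper answers both questions for long horizons $N$, under the assumptions listed in the abstract. Up to $o(N)$ in both the cost and the guarantee, a lowest curve exists, and Theorem 4.1 gives it for every bounded budget profile. It can lie far above the LQG optimum. The policy that attains it is adaptive, so the result also addresses the combination of adaptation and distributional robustness proposed in the conclusions of [5].

The main idea is that the adversary can imitate a linear model and stake the remaining budget on large gusts, too rare to be anticipated from data. Each unit of budget used in this way adds a fixed amount $\kappa$ to the expected cost. We prove that this is the only threat that monitoring cannot remove.

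Several ingredients have precedents. Following an optimistic strategy and reverting to a safe one is used for finite games in [2,7]. Rare large displacements are familiar in Wasserstein robust optimization [8]. Convex minorants solve scheduling problems with cumulative constraints [15]. The contribution here is the matching of the lower and upper bounds under stagewise relative entropy constraints.

Section 2 states the problem and Section 3 analyzes the worst case. Section 4 contains the main result and Section 5 an example. Section 6 gives a version that needs only Riccati equations, and Section 7 concludes. Known facts are collected in two appendices.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathcal R(\cdot\|\cdot)$ for relative entropy, and $f=\mathcal N(0,I)$. The letter $C$ denotes constants that do not depend on the horizon, the budget profile, $\Delta$ or the adversary. All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in time, in $\Delta$ and in the adversary.

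## 2 Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad t=0,\dots,N-1,\qquad x_0=\bar x_0,$$
with $x_t\in\mathbf R^n$ and $u_t\in\mathbf R^m$. The nominal law of $v_t$ is $f$. Any positive definite nominal covariance reduces to this case by a change of coordinates.

As in [5], let $z=E_1x+E_2u\in\mathbf R^p$ and
$$\mathcal B_d(x,u)=\{\tilde f:\ \mathcal R(\tilde f\|f)\le d+\tfrac12|z|^2\}.$$
Only $|z|$ matters, so we take $E=[E_1\ E_2]$ of full row rank, allowing $p=0$. The *budget profile* $d_0,\dots,d_{N-1}\in[0,\bar d]$ is arbitrary and may change with $N$. The matrices, $\bar x_0$ and $\bar d$ are fixed.

A policy $\pi$ draws $u_t$ from a Borel kernel given $(x_0,u_0,\dots,x_t)$. An adversary $\gamma$ sees this history and $u_t$, and draws $v_t$ from a Borel kernel with values in $\mathcal B_{d_t}(x_t,u_t)$. These sets are convex, so private randomization gives the adversary no extra power. The cost is
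$$J(\pi,\gamma)=\mathbf E\sum_{t<N}c_t,\qquad c_t=c(x_t,u_t)=\tfrac12(x_t^\top Qx_t+u_t^\top Ru_t),$$
with $Q\succ0$, $R\succ0$ and no terminal penalty. Put $J^{\rm wc}(\pi)=\sup_\gamma J(\pi,\gamma)$.

For $\Delta\in\mathcal D=\{\Delta\in\mathbf R^{n\times p}:\|\Delta\|\le1\}$, *model $\Delta$* is the linear fractional model of [5, Section 6]:
$$v_t=\Delta z_t+g_t,\qquad g_t\sim f\ \text{independent}.$$
It spends $\frac12|\Delta z_t|^2$ of the budget and leaves $d_t+q_t$ unspent, where
$$q_t=q_\Delta(x_t,u_t)=\tfrac12(|z_t|^2-|\Delta z_t|^2)\ge0 .$$
Let $\mathbf E_\Delta$ and $J^\Delta(\pi)$ denote expectation and cost under this model. Given a level $\bar J$, our problem is
$$\text{minimize }J^\Delta(\pi)\quad\text{subject to}\quad J^{\rm wc}(\pi)\le\bar J .\tag{1}$$
We seek one policy that solves (1) for every $\Delta$.

## 3 Worst performance analysis

For functions $F\ge0$, define the Bellman operator and its noise-free counterpart:
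$$T_dF(x)=\inf_u\ \sup_{v\sim\tilde f\in\mathcal B_d(x,u)}\big[c(x,u)+\mathbf EF(Ax+Bu+v)\big],$$
$$HF(x)=\inf_u\ \sup_{\mathbf E|w|^2\le|z|^2}\big[c(x,u)+\mathbf EF(Ax+Bu+w)\big].$$
Both are monotone and commute with the addition of constants, and $T_d$ is nondecreasing in $d$. Set
$$V_N=0,\qquad V_t=T_{d_t}V_{t+1},\qquad U_t=V_t(0),$$
$$h_k=H^k0,\qquad \kappa_k=2\max_{|x|=1}h_k(x).$$
The sequences $h_k$ and $\kappa_k$ are nondecreasing. Call their limits $h$ and $\kappa$.

**Assumption 1** (robust stabilizability). $\kappa<\infty$.

**Theorem 3.1.** *(i) For every policy $\pi$, every $\Delta\in\mathcal D$ and $0\le t\le N$,*
$$J^{\rm wc}(\pi)\ \ge\ U_t+\mathbf E_\Delta\sum_{j<t}\big[c_j+\kappa_{N-1-j}(d_j+q_j)\big].\tag{2}$$
*(ii) Under Assumption 1, $h(x)\le\frac\kappa2|x|^2$ and $V_t\le2h+CN$. Moreover, for every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$V_t(x)\le(1+\varepsilon)\big(U_t+h(x)\big)+C_\varepsilon .\tag{3}$$

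Two lemmas precede the proof. Call $(F,G)$ *compatible* if $F\ge0$ is finite, convex and even, $\sqrt G$ is a seminorm, and
$$\sqrt{F(x+y)}\le\sqrt{F(x)}+\sqrt{G(y)}\quad\text{for all }x,y.$$
For $r\ge0$ put
$$F^\sharp(y,r)=\sup_{v\sim\tilde f,\ \mathcal R(\tilde f\|f)\le r^2/2}\mathbf EF(y+v),\qquad G^\flat(y,r)=\sup_{\mathbf E|w|^2\le r^2}\mathbf EG(y+w).$$

**Lemma 3.1.** *If $(F,G)$ is compatible, so is $(T_dF,HG)$. Moreover, $HG\le T_dG$ and*
$$F^\sharp(y+y',r+r')^{1/2}\le F^\sharp(y,r)^{1/2}+G^\flat(y',r')^{1/2}.\tag{4}$$

*Proof.* By Lemma A.2, $F^\sharp(y,r)=\sup\mathbf EF(y+g+r\omega)$. The supremum runs over a class of pairs $(g,\omega)$ that does not depend on $r$ and satisfies $\mathbf E|\omega|^2\le1$. Hence $F^\sharp$ is jointly convex, and Minkowski's inequality gives (4). It is also even in $y$ and nondecreasing in $r$. The function $G^\flat(y,r)=\sup_{\mathbf E|\omega|^2\le1}\mathbf EG(y+r\omega)$ has the same three properties and is homogeneous of degree two.

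The radius $r(x,u)=(2d+|z|^2)^{1/2}$ is convex and satisfies $r(x+x',u+u')\le r(x,u)+|z'|$. Therefore
$$\mathcal F=c+F^\sharp(Ax+Bu,r(x,u)),\qquad \mathcal G=c+G^\flat(Ax+Bu,|z|)$$
form a compatible pair of functions of $(x,u)$. Minimization over the input preserves compatibility.

Finally, if $g\sim f$ is independent of $w$, the law of $w+g$ has relative entropy at most $\frac12\mathbf E|w|^2$. Jensen's inequality then gives $HG\le T_dG$. ∎

By induction, $(V_t,h_{N-t})$ is compatible, and
$$V_t\ge h_{N-t},\qquad V_t\ge U_t\ge U_{t+1}.\tag{5}$$

The function $V_t$ is the minimax cost-to-go. Indeed, $\mathcal F$ is strongly convex in $u$, so its minimizers define a continuous feedback $\pi^\star$ that guarantees $V_t$. In the other direction, choose for each rational $s\ge0$ a countable subset of $\{\mathcal R(\cdot\|f)\le s\}$ that is dense in the 2-Wasserstein metric. Mixing with $f$ shows that the supremum in $T_d$ may be restricted to these laws. Thus a Borel adversary secures $V_t-\varepsilon$ against every policy.

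**Lemma 3.2.** *Under Assumption 1, $\sqrt h$ is a norm. There are $\vartheta<1$ and a continuous feedback $\phi$ with $|\phi(x)|\le C|x|$ such that, for $u=\phi(x)$,*
$$h^\flat(Ax+Bu,|z|)\le h(x)-c(x,u)\le\vartheta h(x).\tag{6}$$

*Proof.* The function $h$ is a finite limit of squared seminorms, and $h\ge h_1=\frac12x^\top Qx$. By Dini's theorem on the unit sphere, $h\le(1+\varepsilon_k)h_k$ with $\varepsilon_k\to0$. Hence $Hh\le(1+\varepsilon_k)h_{k+1}$, so $Hh\le h$. Let $\phi$ be the minimizer in $Hh$. The remaining claims follow from $Q,R\succ0$. ∎

*Proof of Theorem 3.1.* (i) Fix $L>0$ and unit vectors $\zeta_j$ with $2h_{N-1-j}(\zeta_j)=\kappa_{N-1-j}$. Put
$$p_j=\min\{1,\,2(d_j+q_j)/L^2\}.$$
At each time $j<t$, if no gust has yet occurred, the adversary produces the gust $v_j=L\zeta_j+g_j$ with probability $p_j$. Otherwise it follows model $\Delta$. By convexity, the relative entropy is at most $\frac12|\Delta z_j|^2+p_jL^2/2$, which is within the budget. After a gust, or from time $t$ on, it secures the minimax cost-to-go up to $\varepsilon$.

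Let $\Pi_j=\prod_{i<j}(1-p_i)$. By (5) and Jensen's inequality,
$$J^{\rm wc}(\pi)+\varepsilon\ge\mathbf E_\Delta\Big[\Pi_tU_t+\sum_{j<t}\Pi_j\big(c_j+p_j\,h_{N-1-j}(Ax_j+Bu_j+L\zeta_j)\big)\Big].$$
As $L\to\infty$, we have $\Pi_j\to1$ and $p_jh_{N-1-j}(\cdot)\to\kappa_{N-1-j}(d_j+q_j)$ on every path. Fatou's lemma gives (2).

(ii) The bound on $h$ is immediate. By (6), $H((1+s)h)\le(1+\vartheta s)h$ for $s\ge0$. Applying Lemma 3.1 $k$ times to the pair $((1+s)h,(1+s)h)$ yields
$$\big(T_{\bar d}^k((1+s)h)\big)^{1/2}\le C_{k,s}+\big((1+\vartheta^ks)h\big)^{1/2}.$$
The choice $k=s=1$ gives $T_{\bar d}(2h)\le2h+C$, whence $V_t\le2h+CN$.

Now take $s=1/\varepsilon$ and $k$ with $\vartheta^ks<\varepsilon$. Then $T_{\bar d}^k((1+s)h)\le(1+\varepsilon)h+C_\varepsilon$. If $t+k\le N$, compatibility and (5) give
$$V_{t+k}\le(1+\varepsilon)U_t+(1+s)h,$$
and $V_t\le T_{\bar d}^kV_{t+k}$ proves (3). If $t+k>N$, use $V_t\le T^k_{\bar d}0$. ∎

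**Remark 1.** For a constant profile $d>0$, Theorem 3.1 shows that Assumption 1 holds if and only if the minimax cost is $O(N)$.

**Remark 2.** In [5, Theorem 4.1], $V_t$ is identified with a minimum of Riccati expressions over multipliers. The induction there moves this minimum outside an expectation, which in general justifies only an upper bound. We therefore work with $V_t$ itself.

## 4 Uniformly optimal robust control policy

Assumption 1 is in force from now on. Model $\Delta$ has matrices $A_\Delta=A+\Delta E_1$ and $B_\Delta=B+\Delta E_2$. It is stabilizable, by (6) with $w=\Delta z$.

For $\mu\in[0,\kappa]$, let $K(\Delta,\mu)$ be its stationary LQG gain for the stage cost $c+\mu q_\Delta$. Let $a_\Delta(\mu)$ and $s_\Delta(\mu)$ be the resulting stationary means of $c$ and $q_\Delta$. Motivated by (2), define the *exposure* and its worst minimal value by
$$e_\Delta(\mu)=a_\Delta(\mu)+\kappa s_\Delta(\mu),\qquad \underline\beta=\max_{\Delta\in\mathcal D}e_\Delta(\kappa).$$
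For $\beta\ge\underline\beta$, put
$$\mu_\Delta(\beta)=\min\{\mu\in[0,\kappa]:e_\Delta(\mu)\le\beta\},\qquad \alpha_\Delta(\beta)=a_\Delta(\mu_\Delta(\beta)).$$

The guarantee limits the exposure accumulated before each time. Set $\Theta_0=0$ and
$$\Theta_t=\max\Big\{t\underline\beta,\ \bar J-U_t-\kappa\sum_{j<t}d_j\Big\},\qquad 1\le t\le N .$$
Let $\check\Theta$ be the greatest convex minorant of $\Theta$ on $\{0,\dots,N\}$, and let $\beta_t=\check\Theta_{t+1}-\check\Theta_t$. These slopes do not depend on $\Delta$ and satisfy $\underline\beta\le\beta_0\le\dots\le\beta_{N-1}$. Also, $\check\Theta_t=\Theta_t$ at $t=0$, at $t=N$, and whenever $\beta_{t-1}<\beta_t$. Define
$$\Phi_\Delta(\bar J)=\sum_{t<N}\alpha_\Delta(\beta_t).\tag{7}$$

**Algorithm 1** (policy $\hat\pi$). Let $M=\lceil\sqrt N\rceil$ and $r_N=N^{1/3}$.

1. *Identification.* For $t<M$, apply $u_t=\phi(x_t)+\xi_t$ with independent standard Gaussian $\xi_t$. Let $\hat\Delta$ be a measurable minimizer of $\sum_{t<M}|v_t-\Delta'z_t|^2$ over $\Delta'\in\mathcal D$.
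2. *Supervised LQG.* From time $M$, apply
$$u_t=-K(\hat\Delta,\hat\mu_t)x_t,\qquad \hat\mu_t=\mu_{\hat\Delta}(\beta_{M\lfloor t/M\rfloor}).$$
Starting from $S_M=0$, update
$$S_{t+1}=S_t+c_t+\kappa(\tfrac12|z_t|^2-\ell_t)-\beta_t,\qquad \ell_t=\tfrac12|v_t|^2-\tfrac12|v_t-\hat\Delta z_t|^2 .$$
3. *Fallback.* Let $\tau$ be the first $t\ge M$ at which $S_t>N/\ln N$, or $|x_t|>r_N$, or $t=N$. Use $\pi^\star$ from time $\tau$ on.

The log-likelihood ratio $\ell_t$ checks that the adversary really spends the budget that $\hat\Delta$ attributes to it.

**Theorem 4.1** (Optimal trade-off). *Let Assumption 1 hold. For each $N$, take any profile in $[0,\bar d]^N$ and any level $\bar J\ge V_0(\bar x_0)$, with $\bar J=O(N)$. Then, uniformly in $\Delta\in\mathcal D$:*

*(i) every sequence of policies with $J^{\rm wc}(\pi)\le\bar J+o(N)$ satisfies*
$$J^\Delta(\pi)\ge\Phi_\Delta(\bar J)-o(N);$$

*(ii) the policy $\hat\pi$, which does not depend on $\Delta$, satisfies*
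$$J^{\rm wc}(\hat\pi)\le\bar J+o(N),\qquad J^\Delta(\hat\pi)\le\Phi_\Delta(\bar J)+o(N).$$

The proof rests on four lemmas.

**Lemma 4.1.** *The function $\alpha_\Delta(\beta)$ is nonincreasing in $\beta$, and it is bounded and uniformly continuous on $\mathcal D\times[\underline\beta,\infty)$.*

*Proof.* Drop the subscript $\Delta$ and let $\mu<\nu$. Optimality of the two gains gives
$$\mu\,(s(\mu)-s(\nu))\le a(\nu)-a(\mu)\le\nu\,(s(\mu)-s(\nu)).$$
Thus $s$ is nonincreasing, $a$ is nondecreasing, and
$$0\le(\kappa-\nu)(a(\nu)-a(\mu))\le\kappa\,(e(\mu)-e(\nu)).\tag{8}$$
Since $\mu_\Delta(\beta)$ is nonincreasing in $\beta$, so is $\alpha$.

Let $(\Delta_j,\beta^j)\to(\Delta,\beta)$, and pass to a subsequence with $\mu_{\Delta_j}(\beta^j)\to\bar\mu$. By continuity (Lemma B.1), $e_\Delta(\bar\mu)\le\beta$, so $\bar\mu\ge\mu:=\mu_\Delta(\beta)$. If $\mu<\nu<\bar\mu$, then eventually $e_{\Delta_j}(\nu)>\beta^j$. Hence $e_\Delta(\nu)\ge\beta\ge e_\Delta(\mu)$, and (8) gives $a_\Delta(\nu)=a_\Delta(\mu)$. It follows that $a_\Delta(\bar\mu)=a_\Delta(\mu)$, which proves continuity.

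Finally, $\mathcal D$ is compact and $\alpha$ does not depend on $\beta$ once $\beta\ge\max_\Delta e_\Delta(0)$. ∎

**Lemma 4.2.** *Suppose $J^{\rm wc}(\pi)\le\bar J+o(N)$. Put $(\bar c_j,\bar q_j)=\mathbf E_\Delta(c_j,q_j)$ for $j<N-M$, and $(\bar c_j,\bar q_j)=0$ otherwise. Then, for $1\le t\le N$,*
$$\sum_{j<t}(\bar c_j+\kappa\bar q_j)\le\bar J-U_t-\kappa\sum_{j<t}d_j+o(N).\tag{9}$$
*Moreover, $\Theta_t=\bar J-U_t-\kappa\sum_{j<t}d_j+o(N)$, and*
$$\sum_{j<t}(\beta_j+\kappa d_j)+U_t\le\bar J+o(N).\tag{10}$$

*Proof.* Since $q_j\le Cc_j$, we have $\sum_j\bar q_j\le CJ^{\rm wc}(\pi)=O(N)$. In (2), discard the terms with $j\ge N-M$ and replace $\kappa_{N-1-j}$ by $\kappa$ in the others. This gives (9), with an additional error of at most $(\kappa-\kappa_M)O(N)+\kappa\bar dM=o(N)$.

Apply (9) to $\pi^\star$ and to a $\Delta$ that attains $\underline\beta$. By Lemma B.1 with $\mu=\kappa$, the left side is at least $t\underline\beta-O(M)$. This proves the formula for $\Theta_t$. Inequality (10) follows from $\sum_{j<t}\beta_j\le\Theta_t$. ∎

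**Lemma 4.3.** *Under $\hat\pi$ and any adversary, $\mathbf E|x_t|^2\le C$ for $t\le M$. Under model $\Delta$, the event*
$$\mathcal A=\{\|\hat\Delta-\Delta\|\le N^{-1/10},\ |x_M|\le N^{1/8}\}$$
*has probability $1-o(1)$.*

*Proof.* Apply (4) to the pair $(h,h)$, with $y=B\xi_t$, $r=\sqrt{2\bar d}+|E_2\xi_t|$, $y'=Ax_t+B\phi(x_t)$ and $r'=|E_1x_t+E_2\phi(x_t)|$. Together with (6), this gives
$$(\mathbf Eh(x_{t+1}))^{1/2}\le(\vartheta\,\mathbf Eh(x_t))^{1/2}+C,$$
which proves the first claim.

Now consider model $\Delta$. Let $\chi_t=(x_t,u_t)$, and let $\delta=[\delta_1\ \delta_2]=(\hat\Delta-\Delta)E$, a bounded matrix. Sums below run over $t<M$. Every sum of martingale differences that appears has terms with bounded second moments, so it is $O_P(\sqrt M)$, uniformly in $\Delta$. The definition of $\hat\Delta$ gives
$$\sum|\delta\chi_t|^2\le2\sum g_t^\top\delta\chi_t\le C\Big\|\sum g_t\chi_t^\top\Big\|=O_P(\sqrt M).$$
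With $\chi_t'=(x_t,\phi(x_t))$, expanding $\delta\chi_t=\delta\chi'_t+\delta_2\xi_t$ gives
$$\sum|\delta\chi_t|^2\ge M\|\delta_2\|^2-C\Big\|\sum(\xi_t\xi_t^\top-I)\Big\|-C\Big\|\sum\xi_t\chi_t'^{\top}\Big\|.$$
Hence $\|\delta_2\|^2=O_P(M^{-1/2})$, and consequently $\sum|\delta_1x_t|^2=O_P(\sqrt M)$. The same expansion, applied to $x_t=(A_\Delta x_{t-1}+B_\Delta u_{t-1})+g_{t-1}$, gives $\|\delta_1\|^2=O_P(M^{-1/2})$. As $E$ has full row rank, $\|\hat\Delta-\Delta\|=O_P(N^{-1/8})$. Markov's inequality handles $x_M$. ∎

Write $\mathbf E'$ and $\mathbf P'$ for conditioning on the history up to $x_M$.

**Lemma 4.4.** *For each $\eta\in(0,1)$, under $\hat\pi$ and any adversary,*
$$\mathbf E'\sum_{t\ge M}c_t\le(1+\eta)\bar J+C|x_M|^2+o(N),$$
*where the last term is deterministic.*

*Proof.* If $|x_M|>r_N$, then $\tau=M$, and the claim follows from (3) and $U_M\le\bar J$.

Otherwise $\tau>M$. Put $\hat v_t=v_t-\hat\Delta z_t$ and $Y=|\hat v_{\tau-1}|$. For $M\le t<\tau$, the vectors $x_t,u_t,z_t$ are bounded by $Cr_N$, so all expectations below are finite. Since $\ell_t=\hat v_t^\top\hat\Delta z_t+\frac12|\hat\Delta z_t|^2$,
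$$S_\tau\le N/\ln N+Cr_N^2+Cr_NY,\qquad |x_\tau|\le Cr_N+Y.\tag{11}$$

We first charge the last jump $Y$ to the budget. Let $\mathbf E_t$ denote conditioning on the history up to $u_t$, and let $\tilde f_t$ be the conditional law of $v_t$. The conditional law of $\hat v_t$ has relative entropy with respect to $f$ equal to
$$\mathcal R(\tilde f_t\|f)-\mathbf E_t\ell_t\ \le\ d_t+\tfrac12|z_t|^2-\mathbf E_t\ell_t .$$
Fix $\theta<1$ with $(1+\eta)\theta>1+\eta/2$. Apply Lemma A.1 to $\Psi(v)=\frac\theta2|v|^2\mathbf 1\{|v|>r_N\}$, noting that $\ln\int e^\Psi df\to0$ by dominated convergence. The event $\{t<\tau\}$ is known at time $t$, so summation gives
$$\tfrac\theta2\mathbf E'Y^2\le\Xi+o(N),\qquad \Xi:=\mathbf E'\sum_{M\le t<\tau}(d_t+\tfrac12|z_t|^2-\ell_t).\tag{12}$$

By the definition of $S$,
$$\mathbf E'\sum_{M\le t<\tau}c_t=\mathbf E'\Big[S_\tau+\sum_{M\le t<\tau}(\beta_t+\kappa d_t)\Big]-\kappa\Xi .$$
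Combining this with (10)–(12), we obtain
$$\mathbf E'\Big[\sum_{M\le t<\tau}c_t+U_\tau\Big]\le\bar J+o(N)+\mathbf E'\Big[Cr_NY-\tfrac{\kappa\theta}2Y^2\Big].\tag{13}$$
By (3) and (11), the conditional expected cost from time $\tau$ on is at most
$$(1+\tfrac\eta2)\big(U_\tau+\tfrac\kappa2(Cr_N+Y)^2\big)+C_{\eta/2}.$$
Multiply (13) by $1+\eta$ and use $c_t,U_\tau\ge0$. The total is then at most
$$(1+\eta)\bar J+o(N)+\mathbf E'\Big[Cr_NY-\tfrac\kappa2\big((1+\eta)\theta-1-\tfrac\eta2\big)Y^2\Big].$$
The coefficient of $Y^2$ is negative, so the last bracket is at most $O(r_N^2)=o(N)$. ∎

*Proof of Theorem 4.1.* (i) Fix an integer $k\ge1$. Round $\mu_\Delta(\beta_t)$ down to a point $\nu_t$ of the grid $\{i\kappa/k:0\le i<k\}$. Put
$$\rho_t=\nu_t/(\kappa-\nu_t)\le k,\qquad \rho_N=0.$$
The sequence $\rho_t$ is nonincreasing, and it drops only at times where $\check\Theta_t=\Theta_t$. Summation by parts and (9) give
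$$\sum_{t<N}\rho_t(\bar c_t+\kappa\bar q_t-\beta_t)=\sum_{t=1}^N(\rho_{t-1}-\rho_t)\Big[\sum_{j<t}(\bar c_j+\kappa\bar q_j)-\check\Theta_t\Big]\le o(N).$$

Next, $(1+\rho_t)\nu_t=\rho_t\kappa$. Applying Lemma B.1 on each of the at most $k$ intervals where $\nu_t$ is constant, we get
$$\begin{aligned}\sum_{t<N}\big[\bar c_t+\rho_t(\bar c_t+\kappa\bar q_t)\big]&=\sum_{t<N}(1+\rho_t)(\bar c_t+\nu_t\bar q_t)\\&\ge\sum_{t<N}\big[a_\Delta(\nu_t)+\rho_te_\Delta(\nu_t)\big]-O(M).\end{aligned}$$
If $\rho_t>0$, then $0<\nu_t\le\mu_\Delta(\beta_t)$, so $e_\Delta(\nu_t)\ge\beta_t$. Subtracting the two estimates yields
$$J^\Delta(\pi)\ge\sum_{t<N} a_\Delta(\nu_t)-o(N).$$
The rounding error is at most $\kappa/k$, the function $a$ is uniformly continuous, and $k$ is arbitrary. This proves (i).

(ii) By Lemma 4.3, the first $M$ steps cost $O(M)$. Since $\eta$ is arbitrary and $\bar J=O(N)$, Lemma 4.4 proves the worst-case bound. The same two lemmas show that the complement of $\mathcal A$ contributes $o(N)$ to $J^\Delta(\hat\pi)$.

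Condition on a history in $\mathcal A$, and consider step 2 continued to time $N$ without stopping:
$$x_{t+1}=F_tx_t+g_t,\qquad F_t=A_\Delta-B_\Delta K(\hat\Delta,\hat\mu_t).$$
The matrix $F_t$ is within $CN^{-1/10}$ of the closed-loop matrix for $(\hat\Delta,\hat\mu_t)$, which lies in a fixed compact set of Schur stable matrices. It is also constant on blocks of length $M$. Hence, for large $N$, there is a fixed $\sigma<1$ with $\|F_{t-1}\cdots F_j\|\le C\sigma^{t-j}$.

The process is therefore Gaussian, with exponentially decaying correlations and $|\mathbf E'x_t|\le CN^{1/8}\sigma^{t-M}$. Its covariance at time $t$ differs from the stationary covariance for $(\hat\Delta,\hat\mu_t)$ by at most $C(N^{-1/10}+\sigma^{t\bmod M})$.

The increment of $S$ equals
$$c_t+\kappa q_{\hat\Delta}(x_t,u_t)-\beta_t-\kappa\big(g_t+(\Delta-\hat\Delta)z_t\big)^\top\hat\Delta z_t .$$
Since $e_{\hat\Delta}(\hat\mu_t)\le\beta_t$, it follows that $\mathbf E'S_t\le CN^{9/10}$. Each $S_t$ is a polynomial of degree two in Gaussian variables, with variance $O(N)$. Its fourth central moment is thus $O(N^2)$, and a union bound gives
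$$\mathbf P'\big(\max_tS_t>N/\ln N\big)\le C(\ln N)^4/N .$$
Gaussian tails give $\mathbf E'\max_t|x_t|^2=O(N^{1/4})$. Thus $\mathbf P'(\tau<N)=o(1)$. As $V_\tau\le2h+CN$, the fallback contributes $o(N)$.

The cost of step 2 is at most that of the unstopped process. By Lemma 4.1, this is at most
$$\sum_{t\ge M}a_{\hat\Delta}(\hat\mu_t)+CN^{9/10}\le\sum_{t\ge M}\alpha_{\hat\Delta}(\beta_{t-M})+CN^{9/10}\le\Phi_\Delta(\bar J)+o(N).\qquad∎$$

For a constant profile, the minimax problem enters (7) through only two numbers.

**Corollary 4.1** (Constant budgets). *Fix $d\in[0,\bar d]$ and let $m_k=(T_d^k0)(0)$.*

*(a) The limit $J^\star(d)=\lim m_k/k$ exists and is finite. If $d_j=d$ for $t\le j<t'$, then $U_t-U_{t'}=(t'-t)J^\star(d)+o(N)$.*

*(b) Let $d_t\equiv d$ and $b\ge J^\star(d)$. Among policy sequences with $\limsup J^{\rm wc}/N\le b$, the least asymptotic cost per stage under model $\Delta$ is $\alpha_\Delta(b-\kappa d)$. One sequence attains it for all $\Delta$. It equals the LQG optimum $a_\Delta(0)$ if and only if*
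$$a_\Delta(0)+\kappa\big(d+s_\Delta(0)\big)\le b .$$

*Proof.* (a) By (5), $m_{k+l}\ge m_k+m_l$. Fekete's lemma gives $m_k/k\to\sup_k m_k/k$, which is finite by Theorem 3.1. Likewise, $U_t\ge U_{t'}+m_{t'-t}$. For the reverse bound, choose $k$ with $h\le(1+\varepsilon)h_k\le(1+\varepsilon)T_d^k0$. Then (3) at time $t'$ gives
$$U_t\le(1+\varepsilon)U_{t'}+(1+\varepsilon)^2m_{t'-t+k}+C_\varepsilon .$$

(b) By (3) and (5), $V_0(\bar x_0)=U_0+o(N)$. Take $\bar J=\max\{bN,V_0(\bar x_0)\}=bN+o(N)$. Since $U_t\le b(N-t)$, we have $\Theta_t\ge t(b-\kappa d)$, so every $\beta_t\ge b-\kappa d$. By (10), $\sum_t\beta_t\le N(b-\kappa d)+o(N)$. Hence $\underline\beta\le b-\kappa d$, and Lemma 4.1 gives $\Phi_\Delta/N\to\alpha_\Delta(b-\kappa d)$. Theorem 4.1 now applies. The last claim follows from the uniqueness of the LQG gain. ∎

**Remark 3.** The weight $\hat\mu_t$ is nonincreasing for every profile, even when the budgets rise sharply halfway through the horizon.

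**Remark 4.** If $\bar J-V_0(\bar x_0)$ is of order $N$, the guarantee can be met exactly for large $N$. The error in (ii) is uniform over levels up to a fixed multiple of $N$, because (ii) holds for every sequence of such levels. One can therefore run Algorithm 1 at a level $\bar J'=\bar J-o(N)$ that absorbs this error. Part (i) at level $\bar J'$, applied to the policy designed for $\bar J$, shows that $\Phi_\Delta(\bar J')\le\Phi_\Delta(\bar J)+o(N)$.

## 5 An example

Take $n=m=1$, $A=B=R=1$, $z=x/2$ and $0<Q\le1$. Then $h_k=\frac12\kappa_kx^2$, with
$$\kappa_{k+1}=Q+\min_K\big[K^2+\kappa_k(|1-K|+\tfrac12)^2\big].$$
The choice $K=1$ shows that Assumption 1 holds. The bound $|1-K|+\frac12\ge|\frac32-K|$ gives $\kappa\ge Q+\frac94\kappa/(1+\kappa)$, so $\kappa>5/4$.

For the nominal model, a gain $K\in(0,2)$ has
$$a=\frac{Q+K^2}{2K(2-K)},\qquad s=\frac1{8K(2-K)},\qquad as\ge\frac1{64}.$$
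Fix a constant budget $d$. By Corollary 4.1, every policy sequence with asymptotic nominal cost $a$ and finite worst-case cost $b$ per stage satisfies
$$a\,b\ge5/256 .$$
As $Q\to0$, the LQG optimum is asymptotic to $\sqrt Q/2$, while $J^\star(d)$ stays bounded. Every asymptotically minimax policy, however nonlinear or adaptive, therefore exceeds the nominal LQG cost by a factor of order at least $Q^{-1/2}$.

The convex minorant also matters here. Put $\beta(d)=J^\star(d)-\kappa d$, and let $\Sigma\ge1$ solve $\Sigma-1-\ln\Sigma=2d$. The laws $\mathcal N(\pm|z|,\Sigma)$ are admissible and yield $J^\star(d)\ge\kappa\Sigma/2$. Hence $\beta(d)\ge\frac\kappa2\ln(1+2d)$. Given $d'$, we can thus choose $d''$ large, and then $Q$ small, so that
$$\beta(d')<\beta(d'')<e_0(0).$$

Take the tightest guarantee, $\bar J=V_0(\bar x_0)$, and a profile that uses each of these budgets on one half of the horizon. Lemma 4.2 and Corollary 4.1(a) give $\Theta_t=\sum_{j<t}\beta(d_j)+o(N)$.

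- If $d'$ comes first, the limiting minorant has two slopes, which correspond to two different positive weights. The least nominal cost per stage tends to $\frac12[\alpha_0(\beta(d'))+\alpha_0(\beta(d''))]$. The controller is more cautious before the uncertain period than during it.
- If $d''$ comes first, the limiting minorant is a straight line. The least nominal cost per stage tends to $\alpha_0(\frac12[\beta(d')+\beta(d'')])$.

## 6 Extension

Algorithm 1 uses $V_t$ and $h$, for which we have no general closed form. They can be replaced by Riccati data. We do not claim that the resulting policy attains (7), but it improves on the stationary form of the controller of [5].

Let $E_2=0$ and $d_t\equiv d>0$. Suppose that $0\prec P\prec\lambda I$ solves
$$P=Q+\lambda E_1^\top E_1+A^\top XA,\qquad X=(P^{-1}+BR^{-1}B^\top-I/\lambda)^{-1}.$$
Put
$$K_\lambda=R^{-1}B^\top XA,\qquad \Lambda=-\tfrac\lambda2\ln\det(I-P/\lambda),\qquad G(x)=\tfrac12x^\top Px .$$
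For $u=-K_\lambda x$ and any $v\sim\tilde f$, the one-step risk-sensitive computation [5,9] gives
$$c(x,u)+\mathbf EG(Ax+Bu+v)\le G(x)+\Lambda+\lambda\big(\mathcal R(\tilde f\|f)-\tfrac12|z|^2\big).\tag{14}$$
Thus $K_\lambda$ guarantees $b_\lambda=\Lambda+\lambda d$ per stage.

**Theorem 6.1.** *Under these hypotheses, run Algorithm 1 with $\kappa$ replaced by $\kappa'=\|P\|$, with $\phi$ and $\pi^\star$ replaced by $-K_\lambda x$, and with $\beta_t\equiv\beta:=b_\lambda-\kappa'd$. Then $J^{\rm wc}\le b_\lambda N+o(N)$. For every $\Delta\in\mathcal D$, $\limsup J^\Delta/N$ is at most the stationary cost of $K_\lambda$. It is strictly smaller unless $K_\lambda$ is the LQG gain of model $\Delta$.*

*Proof.* Use (14) with $v=w+g$, apply Jensen's inequality, and scale $(x,w)$ to infinity. This gives (6) with $G$ in place of $h$. In particular, $K_\lambda$ stabilizes every model $\Delta$. Let $a'$ and $s'$ be its stationary means of $c$ and $q_\Delta$. By (14), $a'+\lambda s'\le\Lambda$, so
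$$a'+\kappa's'\le\Lambda<\beta .\tag{15}$$
Hence $\beta\ge\underline\beta$, where all quantities are now defined with $\kappa'$.

The fallback costs at most $U'_t+\frac{\kappa'}2|x|^2$, where $U'_t=b_\lambda(N-t)$. Inequality (10) holds with equality for $U'_t$ and $\bar J=b_\lambda N$. The proof of Theorem 4.1(ii) uses no other property of the replaced objects. It gives the guarantee and $\limsup J^\Delta/N\le a_\Delta(\mu)$, with $\mu=\mu_\Delta(\beta)$.

If $\mu=0$, this is the LQG optimum, which only the LQG gain attains. If $\mu>0$, then (15) and optimality give
$$a_\Delta(\mu)+\kappa's_\Delta(\mu)=\beta>a'+\kappa's',\qquad a_\Delta(\mu)+\mu s_\Delta(\mu)\le a'+\mu s'.$$
Subtraction yields $s_\Delta(\mu)>s'$, and therefore $a_\Delta(\mu)<a'$. ∎

## 7 Conclusions

In the setting of Section 2, and under Assumption 1, we have determined up to $o(N)$ what a worst-case guarantee costs on each model $\Delta$. Two conclusions follow.

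1. To first order in the horizon, not knowing $\Delta$ costs nothing. A single policy is best for all models among those with its guarantee.
2. Learning does not in general remove the trade-off between optimality and robustness. Data cannot rule out rare gusts, so every unit of unspent budget must be covered at the price $\kappa$.

The sharp order of the remainder and the output feedback case remain open.

## A Relative entropy

The map $\tilde f\mapsto\mathcal R(\tilde f\|f)$ is convex, and $\mathcal R(\mathcal N(y,I)\|f)=\frac12|y|^2$.

**Lemma A.1** (free energy duality; see [5, Appendix A]). *For measurable $\Psi\ge0$,*
$$\int\Psi\,d\tilde f\le\mathcal R(\tilde f\|f)+\ln\int e^\Psi df .$$

Taking $\Psi=|v|^2/4$ shows that $\int|v|^2d\tilde f\le C(1+\mathcal R(\tilde f\|f))$.

**Lemma A.2** (Föllmer; see [11, Proposition 1, Theorem 2 and Lemma 10]). *Consider all pairs $(g,\omega)=(W_1,\int_0^1\dot\omega_s\,ds)$, where $W$ is a standard Brownian motion on some filtered probability space and $\dot\omega$ is an adapted drift with $\mathbf E\int_0^1|\dot\omega_s|^2ds\le1$. For $r\ge0$, the laws of $g+r\omega$ are exactly the laws $\tilde f$ with $\mathcal R(\tilde f\|f)\le r^2/2$.*

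The convexity in $r$ drawn from this representation in Lemma 3.1 is a counterpart of the convexity of Gaussian logarithmic moment generating functions in [3].

## B Linear quadratic control

**Lemma B.1.** *Let $(\Delta,\mu)$ range over $\mathcal D\times[0,\bar\mu]$, with $\bar\mu<\infty$ and every pair $(A_\Delta,B_\Delta)$ stabilizable. Then $K(\Delta,\mu)$ is the unique stabilizing gain that minimizes the stationary mean of $c+\mu q_\Delta$. The functions $K$, $a$ and $s$ are continuous. For every policy and $0\le t\le t'\le N$,*
$$\mathbf E_\Delta\sum_{t\le j<t'}(c_j+\mu q_j)\ge(t'-t)\big(a_\Delta(\mu)+\mu s_\Delta(\mu)\big)-C.$$

*Proof.* The first claims are classical, since the stage cost and the noise covariance are positive definite. Let $P_\infty$ solve the algebraic Riccati equation, so that $a+\mu s=\frac12\operatorname{tr}P_\infty$. Let $P_k$ be the Riccati iterates from $P_0=0$. By dynamic programming, the left side is at least $\frac12\sum_{k<t'-t}\operatorname{tr}P_k$.

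By compactness, $\frac12y^\top P_\infty y\le C_0\,c(x,u)$ for $y=A_\Delta x+B_\Delta u$, with a uniform constant $C_0$. The Bellman equation then shows that $P_k\succeq(1-\varepsilon)P_\infty$ implies $P_{k+1}\succeq(1-\frac{C_0}{1+C_0}\varepsilon)P_\infty$. Hence $\sum_k\operatorname{tr}(P_\infty-P_k)\le C$. ∎
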